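# An interior-point method for box-constrained nonlinear systems: position of the limit and local complexity under an error bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

A local phase is added to the method of Francisco, Krejić and Martínez for solving $m$ nonlinear equations in $n$ bounded variables. Suppose that the Jacobian is locally Lipschitz and that some limit point of the iterates is a solution at which a local error bound holds on the box. We prove that the sequence converges Q-quadratically to this point, and that the point lies in the relative interior of the solution set of its own linearization. In particular, it is interior to the box if it satisfies Robinson's constraint qualification.

We also prove that, from any interior point with residual at most $\kappa^{-60}$, the residual falls below $\varepsilon$ after $\log_2\log_2(1/\varepsilon)+O(m\sqrt n\log\kappa)$ matrix factorizations, inner iterations included. Here the sides of the box have length at least one, and $\kappa\ge100n$ bounds the Jacobian, its Lipschitz constant and the error bound constant within distance $1/\kappa$ of the initial point. The method does not need to know $\kappa$.

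**Key words:** Underdetermined nonlinear systems, interior-point methods, error bounds, quadratic convergence, complexity.

## 1 Introduction

Restoration procedures in nonlinear programming must solve equations subject to bounds, and it is desirable that they return a point at which no bound is active without need. The problem is

$$F(x)=0,\qquad x\in\Omega=\{x\in\mathbb R^n\mid l\le x\le u\},\tag{1}$$

where $F$ takes values in $\mathbb R^m$ and is continuously differentiable on a neighborhood of $\Omega$. The bounds may be infinite. We assume throughout that the variables have been scaled so that $u_i-l_i\ge1$. The Jacobian is denoted by $J$ and the solution set by $S$.

Building on [5, 6], Francisco, Krejić and Martínez [10] introduced an interior trust-region method for (1), called FKM below. Their main result [10, Theorem 2] gives quadratic convergence when $J$ has full row rank and some limit point is interior. They explain why an interior limit is wanted in applications, but they have to assume it. Their method can converge to the boundary even for one well-conditioned linear equation (see Section 4). Other fast methods for (1) are given in [13, 20].

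Much of the subsequent theory replaces the rank assumption by the *error bound* at a solution $x^*$: for some $c>0$,

$$\operatorname{dist}(x,S)\le c\|F(x)\|\quad\text{for all }x\in\Omega\text{ near }x^*.\tag{2}$$

Under (2), quadratic convergence is known for the constrained Levenberg–Marquardt method [12], its inexact and globalized versions [2, 14], and the LP-Newton method [8]. These methods make no attempt to avoid the boundary. They also solve a quadratic or linear program at each iteration, to increasing accuracy. The usual path-following estimates for these subproblems lead to a number of linear systems of order $\log(1/\varepsilon)$ for a final residual $\varepsilon$. The projected Levenberg–Marquardt method [12] needs one linear system per iteration, but its quadratic convergence rests on a stronger error bound, which forces all nearby zeros of $F$ to belong to $\Omega$. Under weaker conditions it converges R-linearly [3, 4].

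In this paper we control both the position of the limit and the total amount of linear algebra. Let $T(x)$ be the tangent cone of $\Omega$ at $x$. We call a solution $x^*$ *maximal* if every $d\in T(x^*)$ with $J(x^*)d=0$ has $d_i=0$ whenever $x_i^*$ is at a bound. Equivalently, $x^*$ belongs to the relative interior of

$$\{x\in\Omega\mid J(x^*)(x-x^*)=0\}.$$

We call $x\in\Omega$ *regular* if $J(x)T(x)=\mathbb R^m$. At a solution this is Robinson's constraint qualification, and at an interior point it means full row rank. For a modification of FKM, and for locally Lipschitz $J$, we prove the following.

- If a limit point is a solution satisfying (2), it is maximal and the convergence is Q-quadratic (Theorem 2). A regular limit point of a bounded sequence is an interior solution (Corollary 1). Thus the interiority hypothesis of [10] becomes a conclusion.
- Let $\kappa\ge100n$ bound the constants of the problem within distance $1/\kappa$ of an interior point with residual at most $\kappa^{-60}$. From that point, $\log_2\log_2(1/\varepsilon)+O(m\sqrt n\log\kappa)$ matrix factorizations suffice (Theorem 3). The estimate involves neither the smallest positive slack of the limit nor the smallest positive singular value of any submatrix of $J$.

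To our knowledge, the maximality of the limit and this estimate are new under (2).

The local phase works as follows. A centering step reduces the residual by a prescribed factor and moves away from its bounds every variable that the linearized equations allow to move. Newton steps are then tried on the face defined by the remaining variables. We show that, whenever these steps cannot be continued, the next centering frees one more variable permanently, and that this happens only $O(m)$ times.

Several ingredients come from earlier work. Freeing variables by means of approximate solutions is the idea of Tardos [18]; see also Vavasis and Ye [19]. The closest result to our count is due to Dadush, Natura and Végh [7]. They solve $Ax=b$, $x\ge0$ exactly with $O(m)$ approximate solves, at an accuracy governed by the condition number $\bar\chi_A$. For nonlinear systems, $\bar\chi_{J(x)}$ can be unbounded near a solution satisfying (2). The device of squaring an estimate of the condition number is taken from [7, 19]. Convergence to a relative interior and projection on a guessed face are classical in linear programming [11, 15]. Comparing slacks with the residual to guess active bounds follows [9], and Newton steps with a truncated pseudoinverse are studied in [21]. The determinant potential in Lemma 3.6 is familiar from online learning [1].

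Section 2 describes the method and Section 3 contains its analysis. Two examples are given in Section 4, and conclusions in Section 5.

**Notation.** We use $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathcal B(x,\rho)$ for a closed ball. We write

$$r(x)=\|F(x)\|,\qquad f(x)=\tfrac12r(x)^2,\qquad L_x(y)=F(x)+J(x)(y-x).$$

The $i$-th slack is $s_i(x)=\min\{x_i-l_i,\,u_i-x_i\}$. When finite, it is concave and 1-Lipschitz. A point $x\in\Omega$ is *stationary* if $\nabla f(x)^Td\ge0$ for all $d\in T(x)$. For an index set $N$, $x_N$ is the corresponding subvector and $A_N$ the corresponding column submatrix. A *factorization* is a Cholesky factorization or a singular value decomposition. Arithmetic is exact, and $O(\cdot)$ hides only absolute constants.

## 2 Description of the algorithm

The local phase depends on a parameter $M\ge100n$. To define its two steps, let $x\in\operatorname{Int}(\Omega)$ satisfy $\|J(x)\|\le M$ and $0<r\le M^{-30}$, where $r=r(x)$. Put

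$$Q(x)=\{y\in\Omega\mid\|y-x\|_\infty\le M^2r\},\qquad\eta=\eta(x)=M^{-12}r,$$

$$P(x)=\{i\mid s_i(x)\ge M^7r\}.$$

Let $c_1(y),\dots,c_{2n}(y)$ be the distances from $y\in Q(x)$ to the facets of the bounded box $Q(x)$. Define

$$\psi(y)=-\sum_{j=1}^{2n}\log c_j(y),\qquad\varphi_t(y)=\frac t2\|L_x(y)\|^2+\psi(y).$$

The *centering step* starts at the midpoint of $Q(x)$ with $t=(M^4r)^{-2}$. While $t<\eta^{-2}$, it replaces $t$ by $\min\{(1+\frac1{8\sqrt n})t,\ \eta^{-2}\}$ and takes one Newton step for minimizing $\varphi_t$. The matrix of each linear system is $tJ(x)^TJ(x)$ plus a positive diagonal matrix. The final point is denoted by $C(x)$.

**Proposition 1** *The point $y=C(x)$ belongs to $\operatorname{Int}(Q(x))$ and is computed with $O(\sqrt n\log M)$ factorizations. For all $z\in Q(x)$,*

$$\sum_{j=1}^{2n}\frac{c_j(z)}{c_j(y)}+\frac{\|L_x(y)\|^2}{\eta^2}\le K(z):=4n+\frac{2\|L_x(z)\|^2}{\eta^2}.\tag{3}$$

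*Moreover, the distance from $z$ to any facet of a box containing $Q(x)$ is at most $K(z)$ times the distance from $y$ to that facet. In particular,*

$$s_i(z)\le K(z)\,s_i(y),\qquad i=1,\dots,n.\tag{4}$$

**Proof.** The function $\varphi_t$ is self-concordant. Let $\delta_t=(\nabla\varphi_t^T[\nabla^2\varphi_t]^{-1}\nabla\varphi_t)^{1/2}$ be its Newton decrement. If $\delta_t<1$, a Newton step stays in the domain and the new decrement is at most $(\delta_t/(1-\delta_t))^2$; see [16, Section 4.1].

At the midpoint, $\nabla\psi=0$ and $\|L_x\|\le r+\sqrt nM^3r\le M^4r/9$. Hence initially $\delta_t\le\sqrt t\,\|L_x\|\le1/9$. Suppose that $\delta_t\le1/9$ and $t'=(1+\theta)t$ with $0\le\theta\le1/(8\sqrt n)$. We have

$$\nabla\varphi_{t'}=(1+\theta)\nabla\varphi_t-\theta\nabla\psi,\qquad\nabla^2\varphi_{t'}\succeq\nabla^2\varphi_t\succeq\nabla^2\psi,\qquad\nabla\psi^T[\nabla^2\psi]^{-1}\nabla\psi\le n.$$

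So $\delta_{t'}\le(1+\theta)/9+\theta\sqrt n\le1/4$, and the Newton step restores the bound $1/9$. Since $t$ grows by the total factor $M^{32}$, there are $O(\sqrt n\log M)$ steps.

Now let $t=\eta^{-2}$, $\alpha=L_x(y)/\eta$, $\beta=L_x(z)/\eta$, $q_j=c_j(z)/c_j(y)\ge0$ and $q=\sum_jq_j$. Then

$$\nabla\varphi_t(y)^T(z-y)=\alpha^T(\beta-\alpha)-q+2n,$$

$$(z-y)^T\nabla^2\varphi_t(y)(z-y)=\|\beta-\alpha\|^2+\sum_j(q_j-1)^2.$$

Since $\delta_t(y)\le1/4$, it follows that

$$q+\|\alpha\|^2\le2n+\|\alpha\|\|\beta\|+\tfrac14\big(\|\alpha\|+\|\beta\|+q+\sqrt{2n}\big).$$

Using $(\|\beta\|+\frac14)\|\alpha\|\le\frac14\|\alpha\|^2+(\|\beta\|+\frac14)^2$, we get

$$\tfrac34(q+\|\alpha\|^2)\le2n+\tfrac14\sqrt{2n}+\|\beta\|^2+\tfrac34\|\beta\|+\tfrac1{16}\le3n+\tfrac32\|\beta\|^2.$$

This is (3). In particular, $c_j(z)\le K(z)c_j(y)$. As $K(z)\ge1$, this inequality persists when a nonnegative constant is added to $c_j$, which proves the remaining assertions. □

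The point $y=C(x)$ will be accepted if

$$\|L_x(y)\|\le\sqrt{6n}\,\eta,\qquad r(y)\le M\eta,\qquad\|y-x\|_\infty\le(M^2-1)r.\tag{5}$$

The *face step* uses a set $N\subset P(x)$ of free variables and its complement $I$. It is tried only if

$$s_i(x)\le M^2r\quad\text{for all }i\in I,\tag{6}$$

and

$$J_N(x)\text{ has no singular value }\sigma\text{ with }M^5r/\tau<\sigma<M^{-2},\tag{7}$$

where $\tau=\min\{M^{-7}\sqrt r,\ \min_{i\in N}s_i(x)\}$. Either of $N$ and $I$ may be empty.

Let $\hat x$ be obtained from $x$ by replacing each $x_i$, $i\in I$, with its nearest bound, and let $b=L_x(\hat x)$. Let $J_N(x)^\sharp$ be the pseudoinverse of $J_N(x)$ after its singular values smaller than $M^{-2}$ have been set to zero. The trial point $x^+$ is

$$x_N^+=x_N-J_N(x)^\sharp b,\qquad x_I^+=\hat x_I+r\,(x_I-\hat x_I).\tag{8}$$

One factorization serves for both (7) and (8). From (6), $n\le M/100$ and $\|J_N(x)^\sharp\|\le M^2$, we obtain

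$$\|\hat x-x\|\le\frac{M^3r}{100},\qquad\|b\|\le\frac{M^4r}{50},\qquad\|x^+-x\|\le\|\hat x-x\|+M^2\|b\|\le M^6r.\tag{9}$$

Since $N\subset P(x)$ and $0<r<1$, the point $x^+$ is interior.

**Algorithm 2.1** (local phase) Let $M\ge100n$ and $\bar x\in\operatorname{Int}(\Omega)$ with $r(\bar x)\le M^{-30}$. Set $x\leftarrow\bar x$. Each value taken by $x$ is an iterate. At each iterate, stop if $F(x)=0$, and otherwise *abandon* the phase unless

$$\|J(x)\|_F\le M,\qquad\|J(x)-J(\bar x)\|_F\le M^{-19}.\tag{10}$$

**Step 1.** If $24m$ centering steps have been made in this phase, abandon. Compute $y=C(x)$. If (5) fails, abandon. Otherwise set $x\leftarrow y$ and $N\leftarrow P(y)$.

**Step 2.** If (6) or (7) fails, go to Step 1. Otherwise compute $x^+$ by (8).

**Step 3.** If $r(x^+)\le M^{14}r(x)^2$, call the step *fast*, set $x\leftarrow x^+$ and go to Step 2.

**Step 4.** If $r(x^+)\le r(x)/2$, set $x\leftarrow x^+$. In either case go to Step 1.

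By an *FKM iteration* we mean one iteration of [10, Algorithm 2.1], with the first trust-region radius chosen in a fixed bounded interval $(\Delta_{\min},\Delta_{\max}]$. We use only the following facts, which are contained in [10, Lemma 3.3 and Theorem 1]. The Lipschitz hypothesis of that paper is satisfied because bounded iterates and radii give bounded trial points.

**Proposition 2** *Let $J$ be locally Lipschitz on $\Omega$. An FKM iteration at a nonstationary interior point produces an interior point with a smaller value of $f$. Every limit point of a bounded infinite sequence generated by FKM iterations is stationary.*

The complete method is the following.

**Algorithm 2.2** Let $x^0\in\operatorname{Int}(\Omega)$. Set $x\leftarrow x^0$ and $M\leftarrow100n$. Stop whenever $F(x)=0$.

**Step 1.** If $r(x)\le M^{-30}$, call Algorithm 2.1 with $\bar x=x$. If the call is abandoned, let $x$ be its last iterate.

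**Step 2.** If $r(x)\le M^{-60}$, set $M\leftarrow M^2$ and go to Step 1.

**Step 3.** If $x$ is stationary, stop. Otherwise update $x$ by one FKM iteration and go to Step 1.

The sequence $\{x^k\}$ consists of all the iterates, including those of Algorithm 2.1. Note that $M$ can be squared only finitely many times at a point with $r(x)>0$.

## 3 Convergence results

We shall refer to the following assumptions.

**H1** $J$ is locally Lipschitz on $\Omega$.

**H2** The sequence generated by Algorithm 2.2 is bounded.

The first lemma shows, in particular, that $N\subset P(x)$ always holds at Step 2 of Algorithm 2.1, so the face step is well defined.

**Lemma 3.1** *Consecutive iterates $x,x'$ of Algorithm 2.1 are interior and satisfy*

$$r(x')\le r(x)/2,\qquad\|x'-x\|\le M^6r(x),\qquad P(x)\subset P(x').\tag{11}$$

*All the iterates of the phase that follow $x$ lie in $\mathcal B(x,2M^6r(x))$.*

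**Proof.** We argue by induction. Interiority and the two inequalities follow from Proposition 1 and (5) for a centering step, and from (9) and Steps 3–4 for a face step. If $i\in P(x)$, then $s_i(x')\ge(M^7-M^6)r(x)\ge M^7r(x')$. This proves the inclusion and maintains $N\subset P(x)$. The last assertion follows by summing a geometric series. □

Global convergence is inherited from FKM.

**Theorem 1** *Assume H1 and H2, and suppose that Algorithm 2.2 generates an infinite sequence. Then every limit point is stationary.*

**Proof.** The residual is nonincreasing. If Algorithm 2.1 produces infinitely many of the iterates, then $r(x^k)\to0$ by (11), and every limit point is a solution. Otherwise Proposition 2 applies to a tail of the sequence. □

Next we show that the tests of the local phase certify the properties of its limit. No error bound is needed here.

**Lemma 3.2** *If a call of Algorithm 2.1 generates an infinite sequence, this sequence converges Q-quadratically to a maximal solution, and all but finitely many steps are fast.*

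**Proof.** By Lemma 3.1 the sequence converges to a solution $x^*$, which satisfies (10) by continuity. Let $y=C(x)$ be the last centering step, and put $N=P(y)$ and $\rho=r(y)$. From $y$ on, (6) and (7) hold and all steps are fast. For large $k$ we have $r(x^k)\le2M\|x^k-x^*\|$, so

$$\|x^{k+1}-x^*\|\le2M^6r(x^{k+1})\le2M^{20}r(x^k)^2\le8M^{22}\|x^k-x^*\|^2.$$

By (6), $s_i(x^*)=0$ for $i\in I$. By Lemma 3.1, $s_i(x^*)\ge(M^7-2M^6)\rho>0$ for $i\in N$. Hence the lower limit in (7) eventually equals $M^{12}\sqrt{r(x^k)}$, which tends to zero. By continuity, $J_N(x^*)$ has no singular value in $(0,M^{-2})$.

Suppose that $x^*$ is not maximal. Then there is $d\in T(x^*)$ with $J(x^*)d=0$ and $\|d_I\|=1$. Replacing $d_N$ by the minimum-norm solution of $J_N(x^*)d_N=-J_I(x^*)d_I$, we may assume that $\|d_N\|\le M^3$. Define

$$z=y+M^4\rho\,d.$$

We check that $z\in Q(x)$. By (5), $\|z-y\|_\infty\le M^7\rho\le r(x)$, and so $\|z-x\|_\infty\le M^2r(x)$. For $i\in N$, $z_i$ satisfies its bounds because $s_i(y)\ge M^7\rho$. For $i\in I$, both $y_i$ and $z_i$ are within $1/2$ of the bound $x_i^*$, and $d_i$ is zero or points inward from that bound. Thus $z_i$ satisfies its bounds and $s_i(z)\ge M^4\rho|d_i|$. Choosing $i\in I$ with $|d_i|\ge1/\sqrt n$, we get $s_i(z)\ge M^3\rho$.

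On the other hand, (10) gives

$$\|J(x)d\|=\|(J(x)-J(x^*))d\|\le4M^{-16},$$

and (5) gives $M^4\rho\le M^5\eta(x)$. Therefore $\|L_x(z)\|\le(\sqrt{6n}+1)\eta(x)$ and $K(z)\le28n$. By (4), and by (6) at $y$,

$$s_i(z)\le28n\,s_i(y)\le28nM^2\rho<M^3\rho,$$

a contradiction. □

It remains to show that the phase is not abandoned when $M$ is large enough. We say that $F$ is *$\kappa$-conditioned* on $U\subset\Omega$ if, for all $x,y\in U$,

$$\|J(x)\|_F\le\kappa,\qquad\|J(x)-J(y)\|_F\le\kappa\|x-y\|,\qquad\operatorname{dist}(x,S)\le\kappa\,r(x).\tag{12}$$

The next four lemmas concern one call of Algorithm 2.1 under the following assumption.

**H3** $F$ is $M$-conditioned on $W=\Omega\cap\mathcal B(\bar x,M^{-21})$.

Under H3, $F$ is $M$-Lipschitz on $W$ and, for $x,y\in W$,

$$\|J(x)-J(y)\|_F\le M^{-19},\qquad\|F(y)-L_x(y)\|\le\tfrac M2\|y-x\|^2.\tag{13}$$

By Lemma 3.1, the iterates are within $2M^{-24}$ of $\bar x$. So (10) always holds, and $W$ contains every point of $\Omega$ within $3M^{-22}$ of an iterate.

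For $v\in W$, let $\pi(v)$ be a solution nearest to $v$, so that $\|\pi(v)-v\|\le Mr(v)$. At each iterate $x$, (13) gives

$$\pi(x)\in Q(x),\qquad\|L_x(\pi(x))\|\le\tfrac12M^3r(x)^2\le\tfrac12\eta(x).\tag{14}$$

We say that the index $i$ is *exposed* at $x$ if some $z\in Q(x)$ satisfies

$$\|L_x(z)\|\le\eta(x),\qquad s_i(z)\ge M^{-3}r(x).$$

**Lemma 3.3** *Assume H3 and let $x$ be an iterate. Then $y=C(x)$ satisfies (5), and every index exposed at $x$ belongs to $P(y)$.*

**Proof.** Write $r=r(x)$. By (14), $K(\pi(x))\le6n$, so (3) gives the first inequality of (5). By (13),

$$r(y)\le\sqrt{6n}\,\eta+\tfrac12nM^5r^2\le M\eta.$$

The point $\pi(x)$ is at distance at least $(M^2-M)r$ from each facet of the cube $\{v\mid\|v-x\|_\infty\le M^2r\}$. By Proposition 1, $y$ is at distance at least $(M^2-M)r/(6n)\ge r$ from each of them. This proves (5). If $i$ is exposed, (4) yields

$$s_i(y)\ge\frac{M^{-3}r}{6n}\ge M^{-4}r=M^8\eta\ge M^7r(y).\qquad\square$$

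Suppose now that (6) holds at an iterate $x$. For $v\in\Omega$, let $\hat v$ be the projection of $v$ on the face $\{z\in\Omega\mid z_I=\hat x_I\}$. The following lemma says that, if the free variables cannot remove the residual, the nearest solution is away from this face.

**Lemma 3.4** *Assume H3, and let (6) hold at the iterate $x$. Suppose that $v\in\Omega$ and the unit vector $w\in\mathbb R^m$ satisfy*

$$\|v-x\|\le2M^{-22},\quad0<r(v)\le M^{-24},\quad\|J_N(x)^Tw\|\le M^{-2},\quad w^TF(\hat v)\ge r(v)/3.$$

*Then $s_i(\pi(v))\ge M^{-2}r(v)$ for some $i\in I$.*

**Proof.** Let $z=\pi(v)$. We have $\|\hat v-\hat x\|\le\|v-x\|$ and $\|\hat z-\hat v\|\le\|z-v\|\le Mr(v)\le M^{-23}$. By (9), the points $v,\hat v,z,\hat z$ all belong to $W$.

The vector $\hat z-\hat v$ is supported in $N$, and $\|J_N(\cdot)^Tw\|\le2M^{-2}$ on $W$ by (13). Hence

$$M\|\hat z-z\|\ge\|F(\hat z)\|\ge w^TF(\hat z)\ge\frac{r(v)}3-\frac{2r(v)}M\ge\frac{r(v)}4.$$

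So some $i\in I$ satisfies $|z_i-\hat z_i|\ge r(v)/(4M\sqrt n)\ge M^{-2}r(v)$. Finally, $\hat z_i$ is a bound, $|z_i-\hat z_i|<1/2$ and $u_i-l_i\ge1$. Therefore $s_i(z)=|z_i-\hat z_i|$. □

**Lemma 3.5** *Assume H3. Whenever Algorithm 2.1 returns to Step 1, some index $i\notin N$ is exposed at the current iterate.*

**Proof.** Let $x$ be the iterate at the preceding execution of Step 2, and write $r=r(x)$. There are three cases.

(a) *Condition (6) fails.* Then $s_i(x)>M^2r$ for some $i\in I$. Hence $s_i(\pi(x))\ge(M^2-M)r$, and $i$ is exposed at $x$ by (14).

(b) *Condition (6) holds and (7) fails.* Let $\sigma$ be a singular value that violates (7). Take unit vectors $p\in\mathbb R^n$, supported in $N$, and $w\in\mathbb R^m$ such that $J(x)p=\sigma w$ and $J_N(x)^Tw=\sigma p_N$. Define

$$t=M^5r/\sigma<\tau,\qquad v^\pm=\hat x\pm tp.$$

By the definition of $\tau$, both points belong to the face, and

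$$\|v^\pm-x\|^2\le M^{-14}r+M^6r^2\le2M^{-14}r.$$

By (9) and (13), $F(v^\pm)=\pm M^5r\,w+e^\pm$, where $\|e^\pm\|\le\|b\|+M^{-13}r\le M^4r$. Therefore

$$0.99M^5r\le\pm w^TF(v^\pm)\le r(v^\pm)\le1.01M^5r.$$

Let $z^\pm=\pi(v^\pm)$, so that $\|z^\pm-v^\pm\|\le1.01M^6r$. Lemma 3.4, applied to $v^+$, gives $i\in I$ with $s_i(z^+)\ge0.99M^3r$. Moreover $\|z^\pm-x\|\le2M^{-7}\sqrt r$, and so (13) yields

$$\|L_x(z^\pm)\|\le2M^{-13}r\le\eta(x).$$

The displacements $\pm tp$ cancel in the midpoint $z'=(z^++z^-)/2$. Thus

$$\|z'-x\|\le2M^6r,\qquad\|L_x(z')\|\le\eta(x),\qquad s_i(z')\ge M^3r/3.$$

By (14), the point $z=(1-M^{-5})\pi(x)+M^{-5}z'\in\Omega$ satisfies

$$\|z-x\|\le3Mr,\qquad\|L_x(z)\|\le\eta(x),\qquad s_i(z)\ge M^{-2}r/3.$$

So $i$ is exposed at $x$.

(c) *The point $x^+$ is computed and $r^+:=r(x^+)>M^{14}r^2$.* Let $\hat x^+$ be the projection of $x^+$ on the face, and let

$$g=L_x(\hat x^+)=b-J_N(x)J_N(x)^\sharp b.$$

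This is the projection of $b$ on the orthogonal complement of the retained left singular vectors. Hence

$$\|J_N(x)^Tg\|\le M^{-2}\|g\|,\qquad g^Tb=\|g\|^2.$$

By (8) and (9), $\|\hat x^+-x\|\le M^6r$ and $\|x^+-\hat x^+\|\le M^3r^2$. By (13) and the Lipschitz continuity of $F$, each of

$$\|F(\hat x^+)-g\|,\qquad\|F(x^+)-g\|,\qquad\|F(\hat x)-b\|$$

is at most $M^{13}r^2\le r^+/100$. So $\|g\|\ge0.99r^+$, and $w=g/\|g\|$ satisfies

$$w^TF(\hat x^+)\ge0.98r^+,\qquad w^TF(\hat x)\ge0.98r^+.$$

If $r^+\le r/2$, the current iterate is $v=x^+$. Otherwise it is $v=x$, and $0.98r^+\ge r/3$. In both situations Lemma 3.4 applies to $v$. Together with (14), it shows that some $i\in I$ is exposed at $v$. □

Lemmas 3.3 and 3.5 already bound the number of centering steps by $n+1$. The next lemma gives a bound that depends only on the number of equations.

**Lemma 3.6** *Under H3, the call is never abandoned.*

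**Proof.** The tests (5) and (10) always hold, so we need only exclude that Step 1 is reached after $24m$ centering steps. Suppose that this happens, and perform one more centering step. Let $N_1,\dots,N_{24m+1}$ be the sets produced by the successive centerings. By Lemmas 3.1, 3.3 and 3.5, they are strictly increasing.

Let $A=J(\bar x)$, with columns $a_1,\dots,a_n$, and define

$$V(N)=\det\big(\mathrm{Id}+M^{22}A_NA_N^T\big).$$

This function is nondecreasing with respect to inclusion, and

$$1\le V(N)\le(1+M^{24})^m\le(1+M^2)^{12m}.\tag{15}$$

For $i\notin N$ we have $V(N\cup\{i\})=(1+h_i(N))V(N)$, where

$$h_i(N)=M^{22}a_i^T\big(\mathrm{Id}+M^{22}A_NA_N^T\big)^{-1}a_i=\min_p\big\{\|p\|^2+M^{22}\|a_i+A_Np\|^2\big\}.$$

We claim that $i\notin N_j$ and $h_i(N_j)\le M^2$ imply $i\in N_{j+1}$. Indeed, the minimizer $p$ gives a vector $d$, supported in $N_j\cup\{i\}$, with

$$d_i=1,\qquad\|d\|\le2M,\qquad\|Ad\|\le M^{-10}.$$

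Let $x$ be the iterate at which centering step $j+1$ starts, and write $r=r(x)$. Put $z=\pi(x)\pm M^{-3}r\,d$, with the sign that moves the $i$-th coordinate of $\pi(x)$ away from a nearest bound. Then $s_i(z)\ge M^{-3}r$ and $\|z-x\|\le2Mr$. Since $N_j\subset P(x)$, we have $z\in Q(x)$. By (13) and (14),

$$\|L_x(z)\|\le\tfrac12\eta(x)+M^{-3}r\,(M^{-10}+2M^{-18})\le\eta(x).$$

So $i$ is exposed at $x$, and the claim follows from Lemma 3.3.

Now take $i\in N_{j+2}\setminus N_{j+1}$. By the claim, $h_i(N_j)>M^2$, and therefore

$$V(N_{j+2})\ge V(N_j\cup\{i\})>(1+M^2)V(N_j).$$

Using this for $j=1,3,\dots,24m-1$, we get $V(N_{24m+1})>(1+M^2)^{12m}$, which contradicts (15). □

We can now prove the main results.

**Theorem 2** *Assume H1, and suppose that Algorithm 2.2 generates an infinite sequence with a limit point $x^*\in S$ at which (2) holds. Then $x^*$ is a maximal solution and $x^k$ converges Q-quadratically to $x^*$. From some iteration on, each iteration requires one factorization and one evaluation of $F$ and $J$.*

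**Proof.** By Lemma 3.2, it suffices to show that some call of Algorithm 2.1 is infinite. Suppose instead that every call is abandoned. Then Step 2 of Algorithm 2.2 is reached infinitely often. By monotonicity $r(x^k)\to0$, so $M\to\infty$.

Once $r(x)\le M^{-30}$ holds at Step 1 of Algorithm 2.2, it holds at every later visit. Hence every sufficiently late iterate belongs to some call, possibly as its initial point. By Lemma 3.1, it is within $2M^{-24}$ of the initial point of that call. Each call is finite and $x^*$ is a limit point, so there is a sequence of calls along which $M\to\infty$ and $\bar x\to x^*$.

By H1 and (2), $F$ is $\kappa$-conditioned on $\Omega\cap\mathcal B(x^*,1/\kappa)$ for some $\kappa$. Thus one of these calls satisfies H3, which contradicts Lemma 3.6. □

**Corollary 1** *Assume H1 and H2, and suppose that Algorithm 2.2 generates an infinite sequence with a regular limit point $x^*$. Then $F(x^*)=0$, $x^*\in\operatorname{Int}(\Omega)$, and $x^k$ converges Q-quadratically to $x^*$.*

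**Proof.** Choose $d\in T(x^*)$ with $J(x^*)d=-F(x^*)$. By Theorem 1, $0\le\nabla f(x^*)^Td=-r(x^*)^2$, so $x^*\in S$. By Robinson's stability theorem [17], (2) holds at every regular solution. Hence Theorem 2 applies.

Let $d'\in T(x^*)$ have $d_i'\ne0$ at every active bound. Choose $d''\in T(x^*)$ with $J(x^*)d''=-J(x^*)d'$. Then $d'+d''$ belongs to $T(x^*)$ and to the kernel of $J(x^*)$, and it is nonzero at every active bound. Since $x^*$ is maximal, no bound is active. □

An interior point with a Jacobian of full row rank is regular, so Corollary 1 covers the situation of [10, Theorem 2]. The last result bounds all the work, including the work done before the final face is found.

**Theorem 3** *Let $\kappa\ge100n$ and $x^0\in\operatorname{Int}(\Omega)$. Assume that $r(x^0)\le\kappa^{-60}$ and that $F$ is $\kappa$-conditioned on $\Omega\cap\mathcal B(x^0,1/\kappa)$. Then Algorithm 2.2 either stops at an interior solution $x^*$ or converges Q-quadratically to a maximal solution $x^*$. In both cases $\|x^*-x^0\|\le2\kappa^{12}r(x^0)$.*

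*For every $\varepsilon\in(0,1/2)$, an iterate with $r(x^k)\le\varepsilon$ is found after at most*

$$\log_2\log_2(1/\varepsilon)+O(m\sqrt n\log\kappa)$$

*factorizations and $\log_2\log_2(1/\varepsilon)+O(m\log\log\kappa)$ evaluations of $F$ and $J$.*

**Proof.** Initially $M\le\kappa$. As long as $M<\kappa^2$, we have $r(x)\le\kappa^{-60}\le M^{-30}$, so Step 1 calls Algorithm 2.1. If a call with $M<\kappa$ is abandoned, then $r(x)\le M^{-60}$, and Step 2 replaces $M$ by $M^2<\kappa^2$ without an FKM iteration.

By (11), the iterates generated in this way stay within $2\kappa^{12}r(x^0)\le2\kappa^{-48}$ of $x^0$. A call with $M\ge\kappa$ therefore satisfies H3 and is not abandoned. So there is a last call, which either stops at an interior solution or is infinite. The first assertions follow from Lemma 3.2.

The values taken by $M$ have the form $(100n)^{2^j}<\kappa^2$. There are $O(\log\log\kappa)$ of them, and their logarithms add up to at most $4\log\kappa$. Each call makes at most $24m$ centering steps and at most $24m$ face steps that are not fast. By Proposition 1, all these steps together require $O(m\sqrt n\log\kappa)$ factorizations and $O(m\log\log\kappa)$ evaluations.

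A fast step requires one factorization and one evaluation, and it satisfies

$$\kappa^{28}r(x^{k+1})\le\big(\kappa^{28}r(x^k)\big)^2.$$

The quantity $\kappa^{28}r(x^k)$ is initially smaller than $1/2$ and never increases. After $j$ fast steps, consecutive or not, the residual is therefore at most $2^{-2^j}$. So $\lceil\log_2\log_2(1/\varepsilon)\rceil$ fast steps suffice. □

Under H1, if (2) holds at a solution, then the hypotheses of Theorem 3 hold with a single $\kappa$ for all interior points in some neighborhood of that solution. The estimate is thus uniform in the initial point, however close to the boundary it may be.

## 4 Examples

The first example shows that Corollary 1 fails for the unmodified method. The second shows that "maximal" cannot be replaced by "interior" in Theorem 2. In both, $\Omega=\{x\in\mathbb R^2\mid x_1\ge0\}$.

**Example 1.** Let $F(x)=x_1+x_2$. Every point of $\Omega$ is regular. At $(t,t)$, the Newton direction of [10] is $(-t,-t)$, and its scaled norm is $\sqrt{t+t^2}$. For small $t>0$ it lies in the trust region, and the step-back rule of [10] gives the trial point $(\sqrt2\,t^2,\sqrt2\,t^2)$. The actual and predicted reductions both equal $(1-2t^2)f(t,t)$, whereas the Cauchy reduction is at most $f(t,t)$. So the trial point is accepted, and FKM converges to the boundary point $(0,0)$.

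The iterates of the constrained Levenberg–Marquardt method also remain on the diagonal, where the origin is the only solution. By Theorem 3, for small $t$, Algorithm 2.2 produces a solution with $x_1^*>0$.

**Example 2.** Let $F(x)=x_1-x_2^2$. The Jacobian has full rank and (2) holds with $c=1$, although the error bound fails at the origin for the system restricted to the face $x_1=0$. The solutions $(\delta^2,\delta)$ have arbitrarily small positive slacks, but Theorem 3 applies uniformly near the origin.

The origin is maximal and is not regular. From $(t,0)$, with $t>0$ small, both kinds of step preserve $x_2=0$, so the iterates converge to the origin. Thus full rank, the error bound and the existence of nearby interior solutions do not together force an interior limit.

## 5 Conclusions

We have added a local phase to the method of [10], keeping its interior iterates and its global convergence. When the Jacobian is locally Lipschitz and a limit point is a solution satisfying the error bound, the convergence is Q-quadratic and the only bounds active at the limit are those forced by the linearized equations. Under the hypotheses of Theorem 3, the cost of handling the bounds and the rank deficiency is an additive term $O(m\sqrt n\log\kappa)$ that does not depend on the accuracy.

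These results are theoretical. The powers of $M$ were chosen to make the estimates easy to check, and the resulting thresholds, although polynomial, are far too small for standard floating-point arithmetic. We have made no numerical experiments. Finding practical thresholds and extending the analysis to the nonsmooth systems treated in [8] are left for future work.
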